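# Universality of DP-SGD under Secret Batch Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, stochastic gradient descent can emulate any learning algorithm. It has been unclear whether its private version, DP-SGD, can emulate any *private* learning algorithm, and lower bounds in neighboring models suggest that it cannot. We show that, in the standard adaptive-query model of DP-SGD, a suitable batch sampler makes it universal in sample complexity. The noise stays i.i.d. Gaussian, the sampler sees neither the data nor the outputs, and privacy holds for every adaptive choice of gradients. Split the records into groups $x_1,\dots,x_G$ and let $F$ be any Boolean function of a group. We construct an $(\varepsilon,\delta)$-private run whose output satisfies
$$
\mathbb E\Big(\widehat S-\sum_{j=1}^G F(x_j)\Big)^2=O\!\left(\frac{\ln(1/\delta)}{\varepsilon^2}\right).
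$$
The number of steps is polynomial whenever $F$ has a polynomial-size formula of constant depth. It follows that DP-SGD can emulate any private algorithm on i.i.d. data from a finite domain, with a number of samples polynomial in that algorithm's sample size and output length. It can select among $m$ hypotheses with $\operatorname{polylog}(m)$ samples and $\operatorname{poly}(m)$ steps. It cannot be simulated by statistical queries, even with quasi-polynomial overhead.

## 1 Introduction

DP-SGD [1] is used as a general-purpose private learner, so it is natural to ask whether it is one. For SGD without privacy, Abbe and Sandon [2] answered the corresponding question positively. DP-SGD, however, sees its data only through noisy sums of clipped per-record vectors, and some basic private tasks appear to be out of reach for such sums.

Selecting the best of $m$ hypotheses takes $O(\log m)$ samples with the exponential mechanism [3], but about $\sqrt m$ with a noisy sum. Learning parities on $d$ bits takes $O(d)$ samples with a trusted curator [4], but about $2^{d/2}$ with a noisy sum. These costs are unavoidable in the pan-private and robust shuffle models [5]. Lower bounds for selection also hold for adaptive Gaussian sums whose privacy is accounted by composition [6].

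These results leave one component of DP-SGD unexamined: the secret randomness that forms the batches. That randomness is normally used to reduce the noise. We show that it can also change what is learnable.

Our construction alternates two operations. *Hiding* places a signal in one of $M$ positions and averages likelihood ratios. *Repetition* multiplies them. When the two are balanced, the transcript of a group stays hard to distinguish from noise, however deep the recursion goes. Within the recursion, the learner adds an adaptive switch that moves the likelihood ratios of different inputs relative to each other. Eventually they cluster at two points, according to the value of $F$. We obtain the following results.

- DP-SGD can count the groups that satisfy an arbitrary predicate, with the error of the Gaussian mechanism up to a constant (Theorem 6.1).
- DP-SGD is a universal private learner in terms of sample complexity (Theorem 7.1).
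- It solves selection, and hence agnostic learning of finite classes, with polylogarithmically many samples and polynomially many steps (Theorem 7.3). In particular, it learns parities from $\operatorname{poly}(d)$ samples.
- In $2^{d^{o(1)}}$ steps, it solves a problem of statistical query complexity $2^{\Omega(d)}$ (Theorem 7.4).

**Organization.** Sections 2 and 3 give background. Section 4 reduces privacy to a scalar detection problem, and Section 5 sets up the geometry of likelihood ratios. Section 6 proves the main theorem, and Section 7 derives its consequences. Sections 8 and 9 discuss its limits and conclude.

## 2 Related Work

Abbe et al. [7] showed that gradient methods emulate PAC learning at high precision and reduce to statistical query (SQ) learning [8] at low precision. Their emulation extracts individual samples, which a private transcript rules out. Locally private learning is equivalent to SQ learning [4]. Cheu and Ullman [5] proved the $\Omega(\sqrt m)$ and $\Omega(2^{d/2})$ bounds mentioned above.

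The closest negative result is that of Asi et al. [6]. Their lower bound for selection allows any number of adaptive Gaussian aggregates, but assumes that privacy is obtained by composing per-query guarantees. Our samplers fall outside that assumption. On the positive side, Steinke [9] and Leeman and Manurangsi [10] perform selection with the Gaussian mechanism alone. Their queries are nonlinear functions of the dataset, such as minima of losses, which DP-SGD cannot ask. We know of no earlier instance of DP-SGD that performs selection with $m^{o(1)}$ samples.

Placing a record in one random step is known as balls-and-bins sampling or random allocation [11, 12]. Ertan and van Dijk [13] analyze the resulting testing problem by subtracting the other records, projecting onto the target gradient, and writing the likelihood ratio as an average over positions. We use these three steps. A dimension reduction that is valid for adaptive queries appears in [14]. Work on the choice of sampler, such as [15], aims to minimize the noise.

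Alternating products and averages also define polymers on hierarchical lattices [16], and our gap amplification is in the spirit of Valiant [17]. Computing through messages that resemble background noise is the goal of covert computation [18], which relies on cryptographic assumptions. Section 7 uses sample-and-aggregate [19] and the known passage from privacy to replicability [20, 21]. The switch of Section 6 and its analysis are, to our knowledge, new.

## 3 Preliminaries

### 3.1 DP-SGD Mechanism

We use the adaptive batch linear query model of Chua et al. [22], in which privacy accountants analyze DP-SGD. Records lie in a finite set $\mathcal Z$.

**Definition 3.1 (DP-SGD).** A *sampler* is a distribution over batches $B_1,\dots,B_T\subseteq[n]$, drawn in advance and independently of the data. At step $t$, a *learner* uses its coins and $y_1,\dots,y_{t-1}$ to choose a map $\varphi_t$ from $\mathcal Z$ to the unit ball of $\mathbb R^p$. This map is the clipped gradient. The learner receives
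$$
y_t=\sigma^{-1}\sum_{i\in B_t}\varphi_t(z_i)+W_t,
$$
where the $W_t\sim\mathcal N(0,I_p)$ are independent. The batches are not revealed.

### 3.2 Differential Privacy

Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 3.2 (Private Sampler).** A sampler is *$(\varepsilon,\delta)$-private* if, for every $p$ and every learner, the laws of $(y_1,\dots,y_T)$ on any two datasets differing in one record are $(\varepsilon,\delta)$-close. The replacement record may be a null record with gradient zero.

### 3.3 Formulas on Groups

A *group* is a tuple $x=(z_1,\dots,z_g)$. A *formula* is a tree of AND and OR gates whose leaves are bits $a(z_i)$, for arbitrary predicates $a:\mathcal Z\to\{0,1\}$. We call $i$ the *role* of the leaf. The *layout* is the tree together with its roles, but without its predicates.

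Every function $\mathcal Z^g\to\{0,1\}$ is an OR of $|\mathcal Z|^g$ conjunctions, each with one leaf per role. Hence one layout serves for all such functions.

By duplicating subtrees, and at most doubling the depth $h$ and fan-in $w$, we may assume that the tree is complete, that $w$ is a power of two, and that each layer has a single gate type.

**Scope of analysis.** The noise multiplier $\sigma>0$ is arbitrary but fixed, and constants may depend on it. The learner may be any rule allowed by Definition 3.1. We do not require a particular architecture or the plain SGD update.

## 4 Adversarial Model

The adversary chooses the learner and the dataset, and sees every output. Our samplers partition the records into groups and place different groups independently. Each step $t$ has a fixed role, and a group can send only its member with that role to $B_t$. The placement of a group is therefore a random *pattern* $b\in\{0,1\}^T$.

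**Proposition 4.1 (Reduction to Detecting the Pattern).** *Let $\varepsilon\le1$. Suppose that, for every group, the laws of $b/\sigma+\mathcal N(0,I_T)$ and $\mathcal N(0,I_T)$ are $(\varepsilon/2,\delta/3)$-close. Then the sampler is $(\varepsilon,\delta)$-private.*

*Proof.* Consider the group that contains the differing record. Condition on the learner's coins and on the patterns of the other groups. Let $S_t$ be the contribution of those groups to $y_t$, and let $e_t$ be the gradient of our group's eligible member. Both are functions of $y_{<t}$. Given $u\in\mathbb R^T$, generate
$$
y_t=S_t+u_te_t+(I_p-e_te_t^\top)^{1/2}W_t'
$$
with fresh standard Gaussians $W'_t$.

If $u\sim b/\sigma+\mathcal N(0,I_T)$, this is the true transcript. If $u\sim\mathcal N(0,I_T)$, it is the transcript with the group removed, whose law does not depend on the group's data. By post-processing, both neighboring transcripts are $(\varepsilon/2,\delta/3)$-close to this common law. Chaining the two bounds proves the claim, since $1+e^{1/2}<3$. ∎

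## 5 Hypothesis Testing and Geometric Setup

**Definition 5.1 (Gadget).** A *gadget* with input $\beta\in\{0,1\}^r$ consists of a sequence of steps, a label $\lambda(t)\in[r]$ for each step, a random pattern $b$, and a strategy. From the gadget's earlier outputs, the strategy chooses two unit vectors $e_t^0,e_t^1\in\mathbb R^2$. The output at step $t$ is
$$
y_t=\sigma^{-1}b_t\,e_t^{\beta_{\lambda(t)}}+W_t .
$$

Let $Q$ be the law of pure noise, and let $L_\beta$ be the likelihood ratio of the outputs on input $\beta$ with respect to $Q$. Expectations and norms of likelihood ratios are taken under $Q$, and $\|\cdot\|$ is the $L^2(Q)$ norm.

**Lemma 5.2 (Equal Detectability).** *Under $Q$, every $L_\beta$ has the law of*
$$
f(u)=\mathbb E_b\exp\sum_t b_t\Big(\frac{u_t}{\sigma}-\frac1{2\sigma^2}\Big),\qquad u\sim\mathcal N(0,I).
$$

*Proof.* Dividing the Gaussian densities and averaging over $b$ gives $L_\beta(y)=f(u)$ with $u_t=\langle y_t,e_t^{\beta_{\lambda(t)}}\rangle$. Each direction is a unit vector determined by the past. Under $Q$, the $u_t$ are therefore independent standard Gaussians. ∎

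Let $v=\mathbb EL_\beta^2-1$ be the common variance. We measure the separation between inputs by
$$
D(\beta,\beta')=\frac{\|L_\beta-L_{\beta'}\|^2}{2v},\qquad \Delta=D(\mathbf 0,\mathbf 1),
$$
where $\mathbf 0$ and $\mathbf 1$ are the constant inputs. Note that $\sqrt D$ satisfies the triangle inequality.

The learner can evaluate $L_{\mathbf 0}$ and $L_{\mathbf 1}$ without knowing $\beta$. It can also *freeze* a gadget by using $e_t^0$ for both bit values. The likelihood ratio is then $L_{\mathbf 0}$ on every input.

Set $C_0=\max\{e^{31},e^{15/\sigma^2},\sigma^2\}$. Let $\Delta_0$ be a small absolute constant, to be fixed in Lemma 6.4.

**Definition 5.3 (Regularity and Errors).** A gadget is *regular* if
$$
v\ge1/C_0,\qquad \mathbb EL_\beta^6\le C_0,\qquad \Delta_0/2\le\Delta\le2\Delta_0 .
$$
It *computes $F$ with errors $(\tau_0,\tau_1)$* if $D(\beta,\mathbf 0)\le\tau_0\Delta$ whenever $F(\beta)=0$, and $D(\beta,\mathbf 1)\le\tau_1\Delta$ whenever $F(\beta)=1$.

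**The base gadget.** Take one input bit and one step, with $b_1=1$ and $\langle e^0,e^1\rangle=\rho$. Then $v=e^{1/\sigma^2}-1$, $\mathbb EL_\beta^6=e^{15/\sigma^2}$, and $\Delta=(e^{1/\sigma^2}-e^{\rho/\sigma^2})/v$. Choose $\rho\in(0,1)$ so that $\Delta=\Delta_0$. This gadget is regular and computes its input bit with errors $(0,0)$.

## 6 Computing Functions of Groups with DP-SGD

**Theorem 6.1 (Group Queries).** *Fix $\sigma>0$. There is a constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $G\ge1$, and fix a layout of depth $h\ge1$ and fan-in $w\ge2$ on groups of $g$ records. There is an $(\varepsilon,\delta)$-private sampler on $gG$ records such that, for every formula $F$ with this layout, some learner outputs $\widehat S$ satisfying, on every dataset $(x_1,\dots,x_G)$,*
$$
\boxed{\;\mathbb E\Big(\widehat S-\sum_{j=1}^GF(x_j)\Big)^2\le \frac{C\ln(1/\delta)}{\varepsilon^2}\qquad\text{with}\qquad T\le \frac{(wG)^{C^h}}{\delta^2}.\;}
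$$

Sections 6.1 and 6.2 develop an operation that reduces one of the two errors of a gadget. Section 6.3 builds gates from it, and Section 6.4 proves the theorem.

### 6.1 Hidden Repetition with a Switch

Let $\Gamma$ be a regular gadget with $r$ inputs, and let $M$ be a large even integer. Put
$$
s=\begin{cases}1,&\Delta\le\Delta_0,\\ 1/10,&\Delta>\Delta_0,\end{cases}\qquad k=\lfloor sM/v\rfloor .
$$

A *block* has input $\beta=(\beta^{(1)},\beta^{(2)})\in\{0,1\}^{2r}$ and consists of $M$ consecutive copies of $\Gamma$. Half of the copies read $\beta^{(1)}$ and half read $\beta^{(2)}$. Its pattern chooses one copy uniformly, draws that copy's pattern, and is zero elsewhere. The strategy of $\Gamma$ is run in every copy.

The likelihood ratio $X_\beta$ of a block is the average of the $M$ ratios of its copies, which are independent under $Q$. Let $\bar D(\beta,\beta')$ be the average of $D$ over the two halves of the input. Then
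$$
\mathbb EX_\beta^2=1+\frac vM,\qquad \|X_\beta-X_{\beta'}\|^2=\frac{2v\bar D(\beta,\beta')}M,\qquad \|X_\beta-1\|_6=O(M^{-1/2}).\tag{1}
$$
The last bound follows from the Marcinkiewicz–Zygmund inequality.

The new gadget $\Gamma'$ consists of $2k$ blocks with independent patterns. Its strategy is as follows.

1. Run the first $k$ blocks and compute $U=\sum_{j\le k}\big(X_{\mathbf 1}^{(j)}-X_{\mathbf 0}^{(j)}\big)$.
2. If $U\ge0$, run the last $k$ blocks normally. Otherwise run them frozen.

We call $\Gamma\mapsto\Gamma'$ a *paired level*. A *plain level* is the same construction restricted to $\beta^{(1)}=\beta^{(2)}$, so that it has $r$ inputs. The switch affects only the queries, and the pattern does not depend on it.

Below, $L'$, $D'$, $v'$ and $\Delta'$ refer to $\Gamma'$. A term $o(1)$ tends to zero as $M\to\infty$ with $\sigma$ and $\Delta_0$ fixed, uniformly over regular gadgets and inputs. The constant in $O(\Delta_0)$ is absolute.

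For two inputs $\beta,\beta'$, set $A=(\mathbb EX_\beta X_{\beta'})^k$ and
$$
\pi(\beta,\beta')=\frac1A\,\mathbb E\Big[\mathbb 1\{U\ge0\}\prod_{j\le k}X_\beta^{(j)}X_{\beta'}^{(j)}\Big].
$$
Thus $\pi$ is the probability that $U\ge0$ under a tilted law for which the blocks are still i.i.d.

**Lemma 6.2 (Recursion for Separation).** *If $\bar D(\beta,\beta')\le2\Delta_0$, then*
$$
D'(\beta,\beta')=\frac{s}{1-e^{-2s}}\;\bar D(\beta,\beta')\,\big(1+\pi(\beta,\beta')\big)\big(1+O(\Delta_0)+o(1)\big).\tag{2}
$$

*Proof.* Let $A_0=(1+v/M)^k=e^s+o(1)$. Condition on the first $k$ blocks. The last $k$ blocks contribute a factor $A$ to $\mathbb EL'_\beta L'_{\beta'}$ if $U\ge0$. If they are frozen, they contribute $A_0$. Hence
$$
\mathbb EL'_\beta L'_{\beta'}=A\big(\pi A+(1-\pi)A_0\big),\qquad \mathbb E(L'_\beta)^2=A_0^2 .
$$
This gives the exact identity
$$
D'(\beta,\beta')=\frac{(A_0-A)(A_0+\pi A)}{A_0^2-1}.\tag{3}
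$$
By (1), $A/A_0=(1-a\bar D)^k$ with $a=v/(M+v)$, and $ka=s+o(1)$. Therefore $1-A/A_0=ka\bar D\,(1+O(\Delta_0))$. Substituting into (3) gives (2). ∎

The error in (2) is multiplicative, so the formula remains accurate when $\bar D$ is arbitrarily small.

### 6.2 Contraction of One Error

**Lemma 6.3 (Bias of the Switch).** *We have $\pi(\mathbf 1,\mathbf 0)=\frac12+o(1)$. If $\bar D(\beta,\mathbf 0)\le\tau\Delta$ with $\tau\le1$, then*
$$
\pi(\beta,\mathbf 0)\le\Phi\big(-(1-\sqrt\tau)\sqrt{2s\Delta}\big)+o(1),
$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* Let $\zeta=X_{\mathbf 1}-X_{\mathbf 0}$. By (1), $k\|\zeta\|^2=2s\Delta+o(1)$. We also have $\mathbb E\zeta=0$ and $\mathbb E[(X_{\mathbf 1}+X_{\mathbf 0})\zeta]=0$.

The tilted density of one block is $X_\beta X_{\mathbf 0}/\mathbb E[X_\beta X_{\mathbf 0}]$. Its denominator is $1+O(1/M)$, and its numerator is
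$$
1+(X_\beta-1)+(X_{\mathbf 0}-1)+(X_\beta-1)(X_{\mathbf 0}-1).
$$
By Hölder's inequality and the sixth-moment bound in (1), under the tilted law $\zeta$ has

- mean $\mathbb E[(X_\beta+X_{\mathbf 0})\zeta]+O(M^{-3/2})=\mathbb E[(X_\beta-X_{\mathbf 1})\zeta]+O(M^{-3/2})$;
- variance $\|\zeta\|^2+O(M^{-3/2})$;
- third absolute moment $O(M^{-3/2})$.

Since $k=\Theta(M)$ and $\Delta\ge\Delta_0/2$, the Berry–Esseen theorem gives
$$
\pi(\beta,\mathbf 0)=\Phi\!\left(\frac{k\,\mathbb E[(X_\beta-X_{\mathbf 1})\zeta]}{\sqrt{2s\Delta}}\right)+o(1).
$$
For $\beta=\mathbf 1$ the argument of $\Phi$ is zero. In general, the Cauchy–Schwarz inequality gives
$$
\mathbb E[(X_\beta-X_{\mathbf 1})\zeta]=\mathbb E[(X_\beta-X_{\mathbf 0})\zeta]-\|\zeta\|^2\le-(1-\sqrt\tau)\|\zeta\|^2 .\qquad∎
$$

**Lemma 6.4 (Contraction).** *There are constants $\Delta_0,c\in(0,1)$ and $M$ such that, for every regular $\Gamma$, the gadget $\Gamma'$ is regular and has at most $2C_0M^2$ times as many steps. Moreover:*

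*(a) if $\bar D(\beta,\mathbf 0)\le\tau\Delta$ with $\tau\le3/4$, then $D'(\beta,\mathbf 0)\le(1-c)\tau\Delta'$;*

*(b) if $\bar D(\beta,\mathbf 1)\le\tau\Delta$ with $\tau\le1$, then $D'(\beta,\mathbf 1)\le2\tau\Delta'$.*

*Proof.* We first take $\Delta_0$ small and then take $M$ large. The number of steps grows by the factor $2kM\le2C_0M^2$.

We have $v'=e^{2s}-1+o(1)\ge1/5$. The ratio $L'_{\mathbf 0}$ is a product of $2k$ independent copies of $X_{\mathbf 0}$, and (1) gives $\mathbb EX_{\mathbf 0}^6=1+15v/M+O(M^{-3/2})$. By Lemma 5.2, every input therefore has $\mathbb E(L'_\beta)^6=e^{30s}+o(1)\le C_0$.

Lemmas 6.2 and 6.3 give
$$
\Delta'=\frac{3s}{2(1-e^{-2s})}\,\Delta\,\big(1+O(\Delta_0)+o(1)\big).\tag{4}
$$
The leading factor lies in $(1.7,1.8)$ for $s=1$ and in $(0.8,0.9)$ for $s=1/10$. The choice of $s$ thus keeps $\Delta'$ in $[\Delta_0/2,2\Delta_0]$, and $\Gamma'$ is regular.

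For (a), note that $(1-\sqrt\tau)\sqrt{2s\Delta}\ge0.04\sqrt{\Delta_0}$. Since $\Phi(-t)\le\frac12-\frac t3$ on $[0,1]$, Lemma 6.3 gives $\pi(\beta,\mathbf 0)\le\frac12-0.013\sqrt{\Delta_0}+o(1)$. Dividing (2) by (4),
$$
\frac{D'(\beta,\mathbf 0)}{\Delta'}\le\tau\big(1-0.008\sqrt{\Delta_0}\big)\big(1+O(\Delta_0)+o(1)\big)\le(1-c)\tau
$$
with $c=\sqrt{\Delta_0}/200$.

For (b), we use only $\pi\le1$. The same division gives $D'(\beta,\mathbf 1)/\Delta'\le\frac43\tau(1+O(\Delta_0)+o(1))\le2\tau$. ∎

**Interpretation.** Two likelihood ratios at squared distance $\Delta_0$ can be told apart with advantage of order $\sqrt{\Delta_0}$. The switch converts that advantage into a contraction. Hiding and repetition distort relative distances only at order $\Delta_0$, so the contraction survives and can be iterated.

### 6.3 From Contraction to Gates

**Lemma 6.5 (Formulas).** *Let $\gamma\le1/100$. A formula of depth $h$ and fan-in $w$, viewed as a function of its leaf bits, is computed with errors $(\gamma,\gamma)$ by a regular gadget with at most $(w/\gamma)^{C_1^h}$ steps, for a constant $C_1$.*

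*Proof.* We induct on $h$, starting from the base gadget. Suppose that the top gate is an AND. Its $w$ subtrees are identical as functions of their leaves. Take a gadget that computes a subtree with errors $(\gamma',\gamma')$, where $\gamma'$ is chosen below.

Suppose the current gadget has errors $\tau_0,\tau_1\le1/100$. Apply a paired level, and consider the AND of the two halves. If this AND equals $1$, then $\bar D(\beta,\mathbf 1)\le\tau_1\Delta$. If it equals $0$, then one half is within $\tau_0\Delta$ of $\mathbf 0$. By the triangle inequality, the other half is within $(1+\sqrt{\tau_1})^2\Delta$ of $\mathbf 0$. Hence
$$
\bar D(\beta,\mathbf 0)\le\tfrac12(0.01+1.21)\Delta<\tfrac34\Delta .
$$
By Lemma 6.4, the new gadget computes the AND with errors $(3/4,2\tau_1)$. A further $\lceil c^{-1}\ln75\rceil$ plain levels bring the first error back to $1/100$.

Repeat this $\log_2w$ times, and finish with $\lceil c^{-1}\ln(1/\gamma)\rceil$ plain levels. In total we use $R=O(\log(w/\gamma))$ levels. The first error ends at most $\gamma$, and the second at most doubles at each level. With $\gamma'=2^{-R}\gamma$, the second error stays at most $\gamma$ throughout, which justifies every step above.

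For an OR gate, exchange the two bit values throughout Section 6.1. The definitions of regularity and errors are symmetric under this exchange, so the same argument applies.

Finally, $\log(w/\gamma')=O(\log(w/\gamma))$. The total number of levels over all $h$ layers is therefore $O(1)^h\log(w/\gamma)$, and each level multiplies the number of steps by at most a constant. ∎

### 6.4 Proof of Theorem 6.1

Let $\Gamma$ be the gadget of Lemma 6.5 with $\gamma=1/(100G^2)$. For a small constant $c_2$ and a large constant $C_2$, put
$$
\mu=\frac{c_2\,\varepsilon}{\sqrt{\ln(1/\delta)}},\qquad N=\big\lceil C_2(G^6+\delta^{-2})\big\rceil,\qquad q=\frac{\mu}{\sqrt N}.
$$

**The sampler and the learner.** The run consists of $N$ consecutive copies of $\Gamma$, called *slots*. This gives the stated bound on $T$. Each group occupies each slot independently with probability $q$. In an occupied slot it draws a fresh pattern of $\Gamma$. Whenever $b_t=1$, its member with the role of leaf $\lambda(t)$ joins $B_t$. This sampler does not depend on the predicates.

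The learner runs the strategy of $\Gamma$ in each slot. It asks $\varphi_t(z)=e_t^{a(z)}$, where $a$ is the predicate at leaf $\lambda(t)$.

**Privacy.** By Lemma 5.2, the log-likelihood ratio between the two laws in Proposition 4.1 is a sum of $N$ independent terms
$$
\xi=\ln(1+\eta),\qquad \eta=q\,(f(u)-1)\ge-\tfrac12 .
$$
We have $|\xi-\eta|\le\eta^2$ and $|\xi|\le2|\eta|$. Under the two laws, one slot has density $1$ or $1+\eta$ with respect to pure noise. In both cases, regularity gives
$$
\mathbb E\xi=O(q^2),\qquad \operatorname{Var}\xi=vq^2+O(q^3),\qquad \mathbb E|\xi|^3=O(q^3).
$$
The sum therefore has mean $O(\mu^2)$ and variance $\Theta(\mu^2)$. By the Berry–Esseen theorem, under either law its absolute value exceeds $\varepsilon/2$ with probability at most
$$
2\exp\big(-\Omega(\varepsilon^2/\mu^2)\big)+O(N^{-1/2})\le\delta/3 .
$$
The two laws are thus $(\varepsilon/2,\delta/3)$-close, and Proposition 4.1 applies.

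**Accuracy.** In each slot, the learner computes
$$
V=\frac{L_{\mathbf 1}-L_{\mathbf 0}}{\|L_{\mathbf 1}-L_{\mathbf 0}\|^2}
$$
and clips it to $[-B,B]$, where $B=q^{-1/3}$. Call the result $\bar V$. The output is
$$
\widehat S=\frac G2+\frac1{Nq}\sum_{\text{slots}}\bar V .
$$
Regularity gives $\|V\|_6=O(1)$. There are three kinds of slot.

- *Empty.* Here $V$ has mean zero, so $\bar V$ has mean $O(B^{-5})$.
- *Occupied by group $j$ alone.* Let $\beta$ be that group's leaf bits. Since $\|L_{\mathbf 0}\|=\|L_{\mathbf 1}\|$, we have $\mathbb E[L_{\mathbf 1}V]=\frac12$ and $\mathbb E[L_{\mathbf 0}V]=-\frac12$. By Cauchy–Schwarz, $\mathbb E[L_\beta V]$ is within $\sqrt\gamma$ of $F(x_j)-\frac12$. Clipping changes this mean by at most $\mathbb E[L_\beta V^2]/B=O(1/B)$.
- *Occupied by several groups.* This has probability at most $G^2q^2$, and $|\bar V|\le B$.

The second case has probability $q(1-q)^{G-1}$ for each $j$. Since $q\le G^{-3}$, the bias of $\widehat S$ is
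$$
O\big(B^{-5}/q+G\sqrt\gamma+G/B+G^2qB\big)=O(1).
$$
The slots are independent. In each, $\bar V$ has second moment at most $O(1)+GqB^2=O(1)$. Hence $\operatorname{Var}\widehat S=O(1/(Nq^2))=O(\mu^{-2})$, which proves the theorem. ∎

## 7 Consequences for Private Learning

From now on, records are drawn i.i.d. from an unknown distribution $\mathcal D$. Write $\kappa=\sqrt{\ln(1/\delta)}/\varepsilon$.

Theorem 6.1 with $G=O(\kappa)$ and Chebyshev's inequality estimate $\Pr_{x\sim\mathcal D^g}[F(x)=1]$ to within $0.1$, with probability $0.9$. The median of $O(\log(1/\nu))$ such estimates fails with probability at most $\nu$. We call this procedure a *test* of $F$.

Every estimate uses fresh groups. Proposition 4.1 therefore shows that any sequence of tests with layouts fixed in advance is $(\varepsilon,\delta)$-private, even when the predicates are chosen adaptively.

### 7.1 Universality

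**Theorem 7.1 (Universality of DP-SGD).** *There is a constant $c_3>0$ such that the following holds. Let $\eta\in(0,1/2)$, and let $\mathcal A:\mathcal Z^{n_0}\to\{0,1\}^\ell$ be $(1,\delta_0)$-differentially private with $\delta_0\le c_3\eta^2/n_0$. There are an $(\varepsilon,\delta)$-private sampler, not depending on $\mathcal A$, and a learner that use*
$$
O\big(\kappa\,n_0^2\,\eta^{-2}\,\ell\log(\ell/\eta)\big)
$$
*samples and whose output is within total variation distance $\eta$ of $\mathcal A(\mathcal D^{n_0})$, for every $\mathcal D$.*

*Proof.* We first make $\mathcal A$ replicable. This step is known [20, 21], and we include a short derivation.

For $x\in\mathcal Z^g$, let $P_x$ be the law of $\mathcal A$ run on $n_0$ records drawn from $x$ without replacement. By amplification by subsampling [23], neighboring $x,x'$ give $(\varepsilon',\delta')$-close laws, where $e^{\varepsilon'}-1=(e-1)n_0/g$ and $\delta'=\delta_0n_0/g$. For numbers $a\ge b\ge0$,
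$$
(\sqrt a-\sqrt b)^2\le2(a-e^{\varepsilon'}b)_++2(e^{\varepsilon'/2}-1)^2\,b .
$$
Summing over outputs gives $\|\sqrt{P_x}-\sqrt{P_{x'}}\|_2^2=O(n_0^2/g^2+\delta_0n_0/g)$ for neighbors.

Now let $x,x'\sim\mathcal D^g$ be independent. The Efron–Stein inequality, applied to each coordinate of $\sqrt{P_x}$, gives
$$
\mathbb E\,\mathrm{TV}(P_x,P_{x'})^2\le\mathbb E\|\sqrt{P_x}-\sqrt{P_{x'}}\|_2^2=O(n_0^2/g+\delta_0n_0).
$$
Correlated sampling [24] provides a random seed $\omega$ and a function $H_\omega$ such that $H_\omega(x)\sim P_x$ and $\Pr_\omega[H_\omega(x)\ne H_\omega(x')]\le2\,\mathrm{TV}(P_x,P_{x'})$ for all $x,x'$. For a suitable $g=O(n_0^2/\eta^2)$ and small $c_3$, two independent groups thus disagree with probability at most $\eta/100$.

Let $y_\omega$ be the most likely value of $H_\omega(x)$, and let $p_\omega=\Pr_x[H_\omega(x)\ne y_\omega]$. Since $p_\omega$ is at most the disagreement probability given $\omega$, we have $\mathbb Ep_\omega\le\eta/100$. The law of $y_\omega$ is therefore within $\eta/100$ of $\mathcal A(\mathcal D^{n_0})$. By Markov's inequality, $p_\omega\le0.1$ except with probability $\eta/10$.

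The learner draws $\omega$ and tests each of the $\ell$ bits of $H_\omega$. It uses the common layout of Section 3.3 and $\nu=\eta/(2\ell)$. If $p_\omega\le0.1$ and all tests succeed, rounding the estimates recovers $y_\omega$. The three error terms sum to less than $\eta$. ∎

For general $\mathcal A$, this construction takes exponentially many steps. The next two results control the number of steps as well.

### 7.2 Selection in Polynomially Many Steps

A *program* of width $W\ge2$ and length $\ell$ has a state in $[W]$, a start state and an accepting state. Each of its $\ell$ instructions reads one prescribed member of the group and updates the state by an arbitrary function. The following is Nepomnjaščiĭ's argument [25].

**Lemma 7.2.** *For every $j\ge1$, such a program has a formula of depth $2j$ and fan-in at most $W^{\lceil\ell^{1/j}\rceil}$. The layout does not depend on the update functions.*

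*Proof.* Let $b=\lceil\ell^{1/j}\rceil$, and pad the program to length $b^j$. Split a segment into $b$ equal parts. The statement that the segment takes one given state to another is an OR, over the $W^{b-1}$ choices of intermediate states, of an AND of $b$ such statements about the parts. For a single instruction, the statement is a predicate of one record. ∎

**Theorem 7.3 (Selection).** *Fix $\alpha\in(0,1)$. Given $m\ge2$ predicates $a_1,\dots,a_m:\mathcal Z\to\{0,1\}$, an $(\varepsilon,\delta)$-private run of DP-SGD finds, with probability $0.9$, an index $i$ with $\mathbb E_{\mathcal D}a_i\ge\max_j\mathbb E_{\mathcal D}a_j-\alpha$. It uses $O(\kappa\log^6m)$ samples and $\operatorname{poly}(m,1/\varepsilon,1/\delta)$ steps.*

*Proof.* We follow the halving scheme of [9]. Let $\ell=\lceil\log_2m\rceil$ and $\eta=\alpha/(3\ell)$. By Hoeffding's inequality, a group of $g=O(\log^3m)$ records has all $m$ empirical means within $\eta$ of their expectations, with probability $0.9$.

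For $S\subseteq[m]$ and $\theta\in[0,1]$, let $F_{S,\theta}(x)$ state that some $j\in S$ has empirical mean at least $\theta$ on $x$. This is an OR of $m$ counting programs of width $g+1$ and length $g$, where the programs for $j\notin S$ always reject. Lemma 7.2, with four rounds of splitting, gives a formula of depth $9$ and fan-in $O(m)$. Its layout does not depend on $S$ or $\theta$.

Let $\mu_S=\max_{j\in S}\mathbb E_{\mathcal D}a_j$. Test $F_{S,\theta}$ at every multiple $\theta$ of $\eta$. Let $\hat\mu_S$ be the largest $\theta$ whose estimate exceeds $1/2$, or $0$ if there is none. If the tests succeed, then $\mu_S-2\eta\le\hat\mu_S\le\mu_S+\eta$.

Starting from $[m]$, repeatedly keep the half with the larger estimate. Each of the $\ell$ rounds loses at most $3\eta$. There are $O(\log^2m)$ tests, so each needs failure probability $\nu=\Theta(1/\log^2 m)$. The stated bounds follow. ∎

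Taking $a_j$ to indicate that hypothesis $j$ is correct gives agnostic learning of any class of size $m$. For parities on $d$ bits, this uses $O(\kappa d^6)$ samples and $2^{O(d)}\operatorname{poly}(1/\varepsilon,1/\delta)$ steps.

### 7.3 Separation from Statistical Queries

Let $\mathbb F$ be the field with $2^d$ elements. The *line problem* is to decide whether $\mathcal D$ is uniform on $\mathbb F^2$ or uniform on an unknown line $\{(u,au+b):u\in\mathbb F\}$. Lines are a known source of SQ hardness [26].

**Theorem 7.4.** *For fixed $\varepsilon$ and $\delta$, an $(\varepsilon,\delta)$-private run of DP-SGD solves the line problem with probability $0.9$, using $O(1)$ samples and $2^{d^{o(1)}}$ steps. Any SQ algorithm with tolerance $2^{-d/3}$ needs $\Omega(2^{d/3})$ queries.*

*Proof.* Let $F$ state that three points $(u_i,w_i)$ are collinear:
$$
(u_2-u_1)(w_3-w_1)=(u_3-u_1)(w_2-w_1).
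$$
This always holds on a line. On the plane, it holds with probability at most $2^{1-d}$.

The identity consists of $d$ quadratic equations over $\mathbb F_2$ in $6d$ bits. Evaluating them one monomial at a time gives a program of constant width and length $O(d^3)$. Apply Lemma 7.2 with $j=\lceil\sqrt{\log d}\,\rceil$. By Theorem 6.1, a test of $F$ then has
$$
\log T\le C^{2j}\cdot O(d^{3/j})=2^{O(\sqrt{\log d})}.
$$

For the lower bound, draw $(a,b)$ uniformly. The values $au+b$ are uniform and pairwise independent over $u$. For any query $\psi:\mathbb F^2\to[-1,1]$, its average over the line thus has expectation equal to its average over the plane, and variance at most $2^{-d}$. By Chebyshev's inequality, the plane average is a valid answer except with probability $2^{-d/3}$. An oracle that always returns the plane average is therefore valid for $r$ queries except with probability $r2^{-d/3}$. Constant advantage requires $r=\Omega(2^{d/3})$. ∎

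## 8 Discussion and Future Directions

**Is the sampler too strong?** The sampler never sees a record, a gradient or an output, and all batches can be drawn before training. Its power comes from correlating the steps at which different members of a group appear, and from keeping those steps secret. Consequently, a lower bound that separates DP-SGD from general private learning must restrict the sampler, the accounting method, the learner or the number of steps. Clipping, Gaussian noise and worst-case privacy are not enough.

**The number of steps.** The exponent $C^h$ arises because reducing one error enlarges the other, and this cost compounds at each alternation of gates. We do not know whether every polynomial-time private learner can be emulated in polynomially many steps. This remains open even for parities.

**Relation to practice.** Our constants are very large, and almost all batches are empty. The construction establishes what the model permits and is not a proposal for training. It makes no claim about Poisson sampling or shuffling. It would be interesting to know whether a simpler correlated sampler already improves on $\sqrt m$ samples for selection.

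## 9 Conclusion

With a suitable secret sampler, DP-SGD can evaluate arbitrary functions of groups of records as accurately as the Gaussian mechanism, up to a constant factor. This makes it a universal private learner in sample complexity, gives selection from polylogarithmically many samples in polynomially many steps, and separates it from statistical queries. None of this requires a change to the noise or to the privacy definition.
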